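# LOCALITY AND FAST SAMPLING OF POISSON/GAMMA POSTERIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

SUMMARY. When the intensity of a Poisson process is a kernel mixture of a weighted gamma process, the posterior is a sum over all partitions of the data. Two results about this posterior are proved, both on average over data generated by the model. First, on arbitrary Polish spaces, for kernels of bounded range and bounded weighted mass, the influence of distant data decays exponentially at every value of the parameters. The same statement is false for Neyman–Scott priors. Second, in any fixed dimension, for kernels with exponential tails and shape measures of bounded mass per unit cube, the posterior on a region of volume $N$ can be sampled to within $\varepsilon$ in total variation in $(N/\varepsilon)^{O(1)}$ operations. Here a single-cluster integral counts as one operation. For normal kernels, and more generally under a gradient bound on the log kernel, $N(N/\varepsilon)^{o(1)}$ operations suffice. The polynomial bound extends to an unknown bounded Euclidean parameter under a Lipschitz condition.

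AMS *subject classifications.* Primary 62F15, 65C05; secondary 60G57, 62M30.
*Key words and phrases.* Decay of correlations, Poisson/gamma random field, self-decomposability, weighted Chinese restaurant process, weighted gamma process.

## 1. Introduction

This article concerns a Poisson process $X$ with the random intensity

$$\lambda(t|\mu)=\int_{\mathcal V}k(t,v)\mu(dv),\tag{1}$$

where $\mu$ is a weighted gamma process. Lo and Weng (1989), building on Lo (1982), found the posterior of $\mu$ on the real line. James (2003) found it on arbitrary Polish spaces and in the presence of a Euclidean parameter, which covers the spatial model of Wolpert and Ickstadt (1998). The answer is a sum over the partitions of the data, each term being a product of single-cluster integrals. Its use on a large data set depends on whether this distribution on partitions can be sampled.

Many procedures have been proposed. James (2003) uses the iid weighted Chinese restaurant (iidWCR) of Lo, Brunner and Chan (1996) [see also MacEachern, Clyde and Liu (1999)]. Markov chain methods for these and related cluster models are given by Wolpert and Ickstadt (1998), van Lieshout and Baddeley (2002), Ishwaran and James (2004) and Wang, Degleris, Williams and Linderman (2024). Beraha, Camerlenghi and Ghilotti (2025) give the partition form of the likelihood for general finite shot noise Cox processes. Franzolini and Gaffi (2026) bound the cost per iteration of Dirichlet process slice samplers. To my knowledge, no method has been shown to reach a given accuracy at a cost polynomial in the size of the region, for general parameter values. There is reason for doubt. Given the data, neighbouring clusters compete for points, and conditioning a random field can create long range dependence (Rebeschini and van Handel, 2015b).

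It is shown here that the gamma prior excludes such dependence, and that the posterior can be sampled in polynomial, often nearly linear, time. The first step is a thinning argument. It manufactures the data outside a window from the data inside it, with only an exponentially small chance of disturbing the clusters near the centre. The distant data therefore carry almost no further information about those clusters.

This controls only boundary conditions that are typical under the model. The usual passages from decay of correlations to algorithms need control of all boundary conditions [Dyer, Sinclair, Vigoda and Weitz (2004), Anand and Jerrum (2022), Feng, Guo and Yin (2022)], or weak interactions (Rebeschini and van Handel, 2015a). El Alaoui, Eldan, Gheissari and Piana (2023) use decay on average over the disorder in the random field Ising model, where monotonicity is available. Summing directly over windows of radius $\log N$ would cost $\exp\{O(\log^dN)\}$ in dimension $d$. The second step removes this obstacle. Averaging a proposal over $M$ nested boundaries is shown to multiply by $M$ the order of the bounded moments of its importance weights.

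The results concern Poisson observations. They do not cover arbitrary fixed data sets, or hazard models whose exposure depends on the data. The constants in the running times are very large, and no claim is made that the algorithm is practical as it stands.

Section 2 recalls the cluster representation. Section 3 proves locality on Polish spaces (Theorem 1). Section 4 constructs the proposals (Theorem 2). Section 5 contains the main sampling result (Theorem 3). Section 6 treats an unknown Euclidean parameter (Theorem 4) and shows that the unmodified iidWCR can need exponentially many draws.

1.1 *The Poisson/gamma random field.* The following example motivates the work. Let $W\subset\mathbb R^d$ be a union of $N$ unit lattice cubes, on which both $\mu$ and $X$ live. Let $\mu$ have shape $\omega\,dv$ and constant scale $\beta$, and let

$$k(t,v)=\exp\{\eta^t\mathbf Z(t)\}\,\phi_\Sigma(t-v),$$

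where $\mathbf Z$ is a bounded covariate and $\phi_\Sigma$ is a normal density. For every fixed $\theta=(\omega,\beta,\eta,\Sigma)$, Theorem 3 samples the posterior, with expected total variation error $1/N$ say, in $N^{1+o(1)}$ operations. If $\theta$ has any prior on a compact convex set of nondegenerate values, Theorem 4 samples the joint posterior in polynomially many operations.

## 2. Weighted Gamma Measures and Their Clusters

Let $\mathcal V$ and $\mathcal T$ be Polish spaces with $\sigma$-finite measures $\alpha$ and $\tau$. A measure with the weighted gamma law $\mathcal G(\cdot|\alpha,\beta)$ can be written as $\mu=\sum_i s_i\beta(v_i)\delta_{v_i}$, where the $(s_i,v_i)$ form a Poisson process with intensity $s^{-1}e^{-s}ds\,\alpha(dv)$. Let atom $i$ emit a Poisson process with intensity $s_i\beta(v_i)k(t,v_i)\tau(dt)$, called its *cluster*. Then $X$ is the superposition of the clusters [see Møller (2003)]. Put

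$$b(v)=\beta(v)\int k(t,v)\tau(dt),\qquad \beta^*(v)=\frac{\beta(v)}{1+b(v)},\qquad k^*(t,v)=k(t,v)\beta^*(v).$$

It is assumed throughout that $b(v)\le b$ for a constant $0<b<\infty$.

Let $Y$ be the collection of pairs $(v,C)$ formed by the nonempty clusters $C$ and their centres $v$. Write $Y_A$ for the part with centres in $A$, $X_B$ for the data in $B$, and $v(t)$ for the centre of the point $t$. The restrictions of $(\mu,Y)$ to disjoint sets of centres are independent. Integrating out $s$ shows that $Y$ is a Poisson process whose intensity, on clusters of size $e$, is

$$\nu(dv,dt_1,\dots,dt_e)=\frac1e\,\alpha(dv)\prod_{i=1}^ek^*(t_i,v)\tau(dt_i).\tag{2}$$

Let $\alpha$ be finite. Given $X$, the variable $Y$ amounts to a partition $\mathbf p$ of $X$ and a centre for each block. By Theorems 3 and 4 of James (2003), its posterior is proportional to

$$\prod_{C\in\mathbf p}\Big\{(|C|-1)!\prod_{t\in C}k^*(t,v_C)\,\alpha(dv_C)\Big\},\tag{3}$$

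and $\mu$ given $Y$ has law $\mathcal G(\cdot|\alpha+\sum_C|C|\delta_{v_C},\beta^*)$. Sampling the posterior will therefore mean sampling $Y$. The marginal likelihood is the total mass of (3) multiplied by $\exp\{-\int\log(1+b(v))\alpha(dv)\}$. For $n$ points, recursion on the block containing the first point evaluates and samples (3) in $e^{O(n)}$ steps, given the single-cluster integrals.

The Laplace functional of $\mu$ gives, for $f\ge0$,

$$E\exp\Big\{\sum_{t\in X}f(t,v(t))\Big\}=\exp\Big\{-\int\log\Big[1-\beta(v)\int(e^{f(t,v)}-1)k(t,v)\tau(dt)\Big]\alpha(dv)\Big\},\tag{4}$$

provided the bracket is positive. The class of models is closed under discarding a fixed set of centres. It is also closed under independent deletion of points, which multiplies $k$ by the retention probability.

Write $\|P-Q\|=\sup_A\{P(A)-Q(A)\}$. Here $Q$ may be a subprobability, whose missing mass represents a sampler that aborts. If the laws of $(\xi,\zeta)$ and $(\xi',\zeta')$ are within $\delta$, then for any kernel $Q$,

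$$E\|\mathcal L(\xi|\zeta)-Q(\zeta)\|\le E\|\mathcal L(\xi'|\zeta')-Q(\zeta')\|+2\delta.\tag{5}$$

This is the triangle inequality, since the left side equals $\|\mathcal L(\zeta,\xi)-\mathcal L(\zeta)\otimes Q\|$.

## 3. Locality of the Posterior on General Polish Spaces

In this section each set $\{t:k(t,v)>0\}$ has diameter at most $\Delta$, and

$$q=b/(1+b).$$

The first lemma is a spatially varying form of the discrete self-decomposability of the negative binomial law, in the sense of Steutel and van Harn (1979).

LEMMA 1. *Let $u:\mathcal T\to[0,1]$ satisfy $u(t)\ge q\,u(t')$ whenever $\operatorname{dist}(t,t')\le\Delta$. Delete each point $t$ independently with probability $u(t)$, and discard empty clusters. The remaining clusters form a Poisson process with intensity $\nu_u\le\nu$.*

PROOF. The remaining clusters are those of the model with kernel $(1-u(t))k(t,v)$. For $b(v)>0$, let $\bar u(v)$ be the mean of $u$ under the law proportional to $k(t,v)\tau(dt)$, and put $q_v=b(v)/(1+b(v))\le q$. In the new model $b(v)$ becomes $b(v)(1-\bar u(v))$, so (2) gives

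$$\frac{d\nu_u}{d\nu}(v,C)=\prod_{t\in C}\frac{1-u(t)}{1-q_v\bar u(v)}.$$

If $k(t,v)>0$ then $u(t)\ge q\bar u(v)$. Hence every factor is at most one. □

THEOREM 1. *Let $B\subset\mathcal T$, and let $A,A'\subset\mathcal V$ be disjoint. Suppose that $k(t,v)=0$ when $v\in A$ and $\operatorname{dist}(t,B^c)<r$, and also when $v\in A'$ and $t\in B$. Let $\mathcal H$ be generated by all of $X$ and by the restriction of $(\mu,Y)$ to $A'$. If $F$ is a vector valued function of the restriction of $(\mu,Y)$ to $A$, with Euclidean norm $|F|\le1$, then*

$$E\big|E[F|\mathcal H]-E[F|X_B]\big|^2\le8\,b\,\alpha(A)\,q^{r/\Delta}.\tag{6}$$

PROOF. By independence over disjoint sets of centres, $F$ may be replaced by $E[F|Y_A]$, and then $\mathcal H$ by $\sigma(X,Y_{A'})$.

Apply Lemma 1 with $u(t)=q^{\operatorname{dist}(t,B^c)/\Delta}$. Add to the thinned process an independent Poisson process of clusters with intensity $\nu-\nu_u$. The result $Y'$ has the law of $Y$. Define $X'$, $F'$ and $\mathcal H'$ from $Y'$.

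Every original point outside $B$ is deleted, and every cluster of $Y'_{A'}$ is new. Hence $(X',Y'_{A'})$ is conditionally independent of $Y$ given $X_B$. By Jensen's inequality,

$$E|E[F|\mathcal H']|^2\le E|E[F|X_B]|^2.$$

The expected number of points deleted from $Y_A$ is $\int_Ab(v)\bar u(v)\alpha(dv)$. The expected number of new clusters centred in $A$ is

$$\int_A\big\{\log[1+b(v)]-\log[1+b(v)(1-\bar u(v))]\big\}\alpha(dv),$$

which is no larger. Since $\bar u\le q^{r/\Delta}$ on $A$, it follows that $\Pr(F\ne F')\le2b\alpha(A)q^{r/\Delta}$. Therefore

$$E|E[F|\mathcal H]|^2=E|E[F'|\mathcal H']|^2\le E|E[F|\mathcal H']|^2+2E|F-F'|\le E|E[F|X_B]|^2+8b\alpha(A)q^{r/\Delta}.$$

As $X_B$ is $\mathcal H$-measurable, this is (6). □

REMARK 1. The posterior based on a window thus merges with the posterior based on all the data and the true distant values of $\mu$. In this sense there is no phase transition. The rate does not involve $\alpha$, the shape of the kernel or the geometry of the space. Comparing experiments by simulating one from the other is classical, and is used in coding theory under the name of channel degradation (Richardson and Urbanke, 2008).

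The choice of prior matters. In a Neyman–Scott model, $\mu$ in (1) is itself a Poisson process.

PROPOSITION 1. *There are Neyman–Scott models on finite trees, with $b$, $\Delta$ and $E\mu(A)$ fixed and $r$ arbitrarily large, for which the left side of (6), with $A'$ empty, exceeds $0.002$.*

PROOF. The centres are the vertices of a rooted $300$-ary tree of depth $r$, and the $\mu(v)$ are independent Poisson$(1)$ variables. Split the children of each vertex into three groups of $100$; at a leaf the groups are empty. For each vertex $v$ and group $G$, a detector records a Poisson count with mean $b_0\{\mu(v)+\mu(G)\}$. Two distinct detectors are at distance one plus the tree distance. Thus $b=4b_0$ and $\Delta=2$. Let $A$ be the root, $F=I\{\mu(A)=0\}$, and let $B$ consist of the detectors not at leaves.

Choose $b_0$ so that rounding recovers the three sums at a vertex except with probability $10^{-6}$. Estimate $\mu(v)$ recursively from the leaves, by subtracting the children's estimates from each sum and taking the majority. If each child is wrong with probability $x$, then $v$ is wrong with probability at most $10^{-6}+3(100x)^2$. So $X$ determines $F$ with error probability at most $2\cdot10^{-6}$ at every depth.

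Call a leaf $v$ *free* if $\mu(v)\in\{0,1\}$. Call any other vertex free if $\mu(v)\in\{0,1\}$, each group has a free child, and the first free child in each group has value $1-\mu(v)$. To flip a free vertex, replace $\mu(v)$ by $1-\mu(v)$ and recursively flip those three children. By induction, this is a probability preserving involution of the event that $v$ is free. It preserves all sums at non-leaf detectors of the subtree.

If a child is free with probability $y\ge0.01$, its parent is therefore free with probability $(2/e)\{[1-(1-y)^{100}]/2\}^3\ge0.01$. Flipping the root changes $F$ but not the conditional law of $X_B$. So every estimate of $F$ from $X_B$ has mean squared error at least $0.01/4$. The left side of (6) is the difference of the two optimal mean squared errors. □

## 4. Local Proposals with High Moments

This section does not use the gamma prior. Divide $\mathbb R^d$ into congruent cubes, called *cells*, indexed by $\mathbb Z^d$. Distances between cells are measured in the maximum norm on $\mathbb Z^d$.

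4.1 *Cell models.* Let $\Lambda$ be a set of $V$ cells, and let $(\sigma_z,o_z)$, $z\in\Lambda$, be independent pairs. Each $\sigma_z$ is a set of at most $m$ points lying in cells within distance $1$ of $z$, and the $\sigma_z$ are almost surely disjoint. The data are $\bigcup_z\sigma_z$ and all the $o_z$. Write $P(\sigma_A|\sigma_U)$ for the conditional probability given the data and $\sigma_U=(\sigma_z)_{z\in U}$. All sets of cells used as indices are intersected with $\Lambda$.

Suppose that $\Lambda\setminus U$ is split into sets $A_i$ at mutual distances at least $3$. Once the points of $\sigma_U$ are removed, location tells which $A_i$ each point came from. This gives the following Markov property.

(M) Given the data and $\sigma_U$, the $\sigma_{A_i}$ are independent, and the law of $\sigma_{A_i}$ depends only on $\bigcup_{z\in A_i}\sigma_z$ and $o_{A_i}$.

For disjoint $A$ and $U$, a *rule of radius $\rho$* is a subprobability $Q$ on the values of $\sigma_A$. It is computed from the data and the $\sigma_z$, $z\in U$, within distance $\rho$ of $A$. Let $U^+$ consist of $U$ and the cells at distance more than $\rho$ from $A$, and put

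$$P^+=P(\sigma_A=\cdot\,|\sigma_{U^+}),\qquad \mathcal M_s(Q)=E\Big[\Big(\frac{P^+(\sigma_A)}{Q(\sigma_A)}\Big)^s\Big]\ge1\qquad(s>0).$$

By (M), the ratio is a function of the pairs $(\sigma_z,o_z)$ within distance $\rho+1$ of $A$. The hypothesis of this section is the following, for some integer $\ell\ge1$ and $0<\delta<1$.

(H) For every cell $z$ and every $U\not\ni z$ there is a rule $Q_{z,U}$ of radius $\ell$ with $E\|P^+-Q_{z,U}\|\le\delta$.

Since $P^+$ involves only the part of $U$ within distance $\ell$ of $z$, the rules are taken to have the same property.

The first lemma uses a defensive mixture, as in Hesterberg (1995). Put $s_1=1/\{5^dm+\log_2(1/\delta)\}$.

LEMMA 2. *Let $Q'_{z,U}$ be the mixture, with weights $1-\delta$ and $\delta$, of $Q_{z,U}$ and the uniform law on subsets of the points within distance $1$ of $z$. Then $\mathcal M_{s_1}(Q'_{z,U})\le1+4\delta$.*

PROOF. There are at most $5^dm$ such points. So the ratio $x=P^+(\sigma_z)/Q'_{z,U}(\sigma_z)$ satisfies $x^{s_1}\le2$, and hence $x^{s_1}-1\le2(1-1/x)_+$. Finally $E(1-1/x)_+=E\|P^+-Q'_{z,U}\|\le2\delta$. □

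LEMMA 3. *Let $U,A_1,\dots,A_J$ be disjoint, and let $Q_i$ be a rule of radius $\rho$ for $A_i$ given $U\cup A_1\cup\dots\cup A_{i-1}$. Suppose that the list of the $A_i$ consists of $\chi$ consecutive classes, with mutual distances at least $2\rho+3$ within each class. Then*

$$E\Big[\Big(\frac{P(\sigma_{A_1},\dots,\sigma_{A_J}|\sigma_U)}{\prod_iQ_i(\sigma_{A_i})}\Big)^{s/\chi}\Big]\le\prod_i\mathcal M_s(Q_i).$$

PROOF. Fix a class $I$. Let $\mathcal F$ be generated by the data, $\sigma_U$ and the earlier classes, and let $P_I$ be the law of the class given $\mathcal F$. By the separation, $Q_I=\prod_{i\in I}Q_i$ is $\mathcal F$-measurable. Reveal in addition all cells at distance more than $\rho$ from the class. By (M), the conditional law becomes $P_I^+=\prod_{i\in I}P_i^+$, so $P_I=E[P_I^+|\mathcal F]$. Jensen's inequality and independence give

$$E[(P_I/Q_I)^s]=E\sum_y\frac{P_I(y)^{1+s}}{Q_I(y)^{s}}\le E\sum_y\frac{P_I^+(y)^{1+s}}{Q_I(y)^{s}}=E\prod_{i\in I}(P_i^+/Q_i)^s=\prod_{i\in I}\mathcal M_s(Q_i).$$

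Here ratios without an argument are evaluated at the true configuration. Apply the chain rule and Hölder's inequality over the $\chi$ classes. □

4.2 *Nested shells.* Lemmas 2 and 3 bound only a moment of very small order. The next lemma raises the order. Put $\chi=(2\ell+3)^d$ and $g=\ell+2$, and fix an integer $M\ge1$. For a cube of cells $A$ and a set $U$ disjoint from it, define the shells

$$S_j=\{z\notin U:\operatorname{dist}(z,A)\in\{jg,\,jg+1\}\},\qquad j=1,\dots,M.$$

The *shell rule* $Q$ is the law of $\sigma_A$ under the following steps.

1. Choose $j$ uniformly from $\{1,\dots,M\}$.
2. Draw the cells of $S_j$ one at a time by the rules of Lemma 2, taking the $\chi$ residue classes modulo $2\ell+3$ in a fixed order. Call the resulting law $Q_j$.
3. Draw the cells enclosed by $S_j$ from their exact conditional law given the data, $\sigma_{S_j}$ and $\sigma_U$. Keep only $\sigma_A$.

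The rule aborts if the conditional law in step 3 is undefined. By (M), it has radius $\rho=(M+1)g$.

LEMMA 4. (Shell Lemma) *The shell rule satisfies $\mathcal M_s(Q)\le e^{4\delta V}$ for $s=Ms_1/\chi$.*

PROOF. Define

$$W_j=\frac{P(\sigma_{S_j}|\sigma_{U^+},\sigma_{S_{j+1}},\dots,\sigma_{S_M})}{Q_j(\sigma_{S_j})}.$$

Each shell is at distance more than $\ell$ from the other shells and from $U^+\setminus U$. Hence $\prod_jQ_j$ is also the law obtained by drawing all the shells together, residue class by residue class, given $\sigma_{U^+}$. The numerators of the $W_j$ multiply to the joint conditional probability of the shells. Lemmas 2 and 3 therefore give

$$E[(W_1\cdots W_M)^{s_1/\chi}]\le e^{4\delta V}.\tag{7}$$

Let $\mathcal F$ be generated by the data and $\sigma_{U^+}$. By (M), once $\sigma_{S_j}$ and $\sigma_U$ are given, the cells outside $S_j$ do not affect the law of $\sigma_A$. Conditioning first on the outer shells and summing over the values $x$ of $\sigma_{S_j}$ yields

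$$E[W_j^{-1}I\{\sigma_A=y\}|\mathcal F]\le\sum_xQ_j(x)\,P(\sigma_A=y|\sigma_{S_j}=x,\sigma_U).$$

The average of the right side over $j$ is $Q(y)$. The inequality of the arithmetic and geometric means now gives

$$\frac{Q(\sigma_A)}{P^+(\sigma_A)}\ge E\Big[\frac1M\sum_jW_j^{-1}\,\Big|\,\mathcal F,\sigma_A\Big]\ge E[(W_1\cdots W_M)^{-1/M}|\mathcal F,\sigma_A].$$

Since $x^{-s}$ is decreasing and convex, $\mathcal M_s(Q)\le E[(W_1\cdots W_M)^{s/M}]$. Now use (7). □

THEOREM 2. *Assume (H). Tile $\mathbb Z^d$ by cubes of side $L=2(M+1)(\ell+2)+2$. Draw them by the shell rule, taking the $2^d$ parity classes of cubes in turn. The resulting law $Q$ satisfies*

$$E\Big[\Big(\frac{P(\sigma_\Lambda)}{Q(\sigma_\Lambda)}\Big)^{s}\Big]\le e^{4\delta V^2},\qquad s=\frac{Ms_1}{2^d(2\ell+3)^d}.$$

*Drawing from $Q$ and evaluating it take $Ve^{O(mL^d)}$ arithmetic steps and evaluations of the rules in (H) and of the conditional laws in step 3.*

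PROOF. Cubes of equal parity are at distance at least $L+1=2\rho+3$, and at most $V$ cubes meet $\Lambda$. The bound follows from Lemmas 3 and 4. A shell rule involves at most $(2L)^d$ cells, each with at most $2^{5^dm}$ values, so it can be tabulated by enumeration. □

## 5. Sampling the Posterior

Now let $\mathcal V=\mathcal T=\mathbb R^d$, with the maximum norm. For a box $B$, possibly $\mathbb R^d$ itself, put

$$k_B^*(t,v)=\frac{k(t,v)\beta(v)}{1+\beta(v)\int_Bk(s,v)\tau(ds)}.$$

This is the kernel in (3) when only $X_B$ is observed. The conditions used are as follows, with $a\ge1$.

(A1) $\tau$ is diffuse, and $\alpha$ is carried by $N$ unit lattice cubes, each of mass at most $a$.

(A2) $\beta(v)\int e^{|t-v|}k(t,v)\tau(dt)\le b$ for all $v$.

(A3) For every box $B$, $k_B^*$ is positive and $|\nabla_{t,v}\log k_B^*(t,v)|\le a(1+|t-v|)$.

Any exponential rate reduces to that in (A2) by a change of units. An *operation* is an arithmetic step, a uniform random draw, an evaluation of $k_B^*$, or an evaluation of

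$$\int_A\prod_{t\in C}k_B^*(t,v)\,\alpha(dv)\tag{8}$$

together with a draw from the normalized integrand. Here $A$ and $B$ are boxes and $C$ is a possibly empty set of data points. These $d$-dimensional integrals are the ones used by the weighted Chinese restaurant, restricted to boxes.

THEOREM 3. *Assume (A1) and (A2), let $0<\varepsilon<1/3$, and put $h=\log(N/\varepsilon)$. There is an algorithm whose output law $\widehat\pi(\cdot|X)$ satisfies*

$$E\|\mathcal L(Y|X)-\widehat\pi(\cdot|X)\|\le\varepsilon$$

*and which uses at most $(N/\varepsilon)^K$ operations. If (A3) also holds, it uses at most*

$$N\exp\{Kh^{1-c}\}$$

*operations. Here $K$ depends only on $d,a,b$, and $c>0$ depends only on $d$.*

The proof occupies the rest of the section. The letters $K$ and $c'$ denote positive constants depending only on $d,a,b$, which may change from line to line. By decreasing $\varepsilon$, one may assume that $h$ exceeds any such constant.

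The cells have side $R=\lceil h^{c_0}\rceil$, where $c_0=c_0(d)\in(0,1/(2d)]$ is fixed in the proof of Lemma 6. Each cell has $\alpha$-mass at most $\kappa=aR^d\le h$. Let $Y_z$ denote the clusters centred in cell $z$, let $X^z$ be the set of their points, and put $n_z=|X^z|$. With $\gamma=\log(1+1/(2b))$, formula (4) gives

$$Ee^{\gamma n_z}\le2^\kappa.\tag{9}$$

5.1 *Reduction to windows.* Fix a cell $z$ and integers $j\ge1$ and $\ell\ge4j$. The *$(\ell,j)$-window model* keeps the centres in cells within distance $\ell$ of $z$. It keeps their points in the box $B$ of cells within distance $\ell-j$. Let $\pi_z$ be the posterior law of $Y_z$ in that model, evaluated at the actual data $X_B$.

LEMMA 5. *Suppose that, with probability at least $1-\delta_0$, every point lies within $j$ cells of the cell of its centre. Let $Y_{\rm far}$ be the clusters of the cells at distance more than $\ell$ from $z$. If $\sigma(X_B)\subset\mathcal F\subset\sigma(X,Y_{\rm far})$, then*

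$$E\|\mathcal L(Y_z|\mathcal F)-\pi_z\|\le5\delta_0+\exp\{Kj^d\kappa-c'\ell/j\}.$$

PROOF. By convexity it suffices to take the largest $\mathcal F$. Consider first the truncated model, in which points more than $j$ cells from their centres are deleted. Let $n$ be the number of data points within $j$ cells of $z$, listed in lexicographic order. Let $F$ be the unit vector indicating which subset of them is $X^z$, with $F=0$ if $n>n_0$.

Then $F$ depends only on the clusters of cells within distance $2j$ of $z$. Theorem 1 applies with $\Delta=(2j+1)R$ and $r=(\ell-4j)R$. By (6), (9) and the Cauchy–Schwarz inequality,

$$E\|\mathcal L(X^z|\mathcal F)-\mathcal L(X^z|X_B)\|\le2^{(4j+1)^d\kappa}e^{-\gamma n_0}+\big\{2^{n_0}\,8b(4j+1)^d\kappa\,q^{(\ell-4j)/(2j+1)}\big\}^{1/2}.$$

Taking $n_0$ to be a small multiple of $\ell/j$ gives the exponential term of the lemma. The same bound holds for $Y_z$, whose law given $X^z$ is unaffected by either conditioning.

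By (5), returning to the untruncated model costs $2\delta_0$. The pairs $(Y_z,X_B)$ of the truncated, untruncated and window models coincide with probability at least $1-\delta_0$. So (5) shows that replacing the truncated posterior kernel by $\pi_z$ costs a further $3\delta_0$. □

5.2 *Sampling within a window.* The next lemma applies Theorem 2 after setting aside distant offspring and unusually full cells.

LEMMA 6. *Consider a model satisfying (A1) and (A2), observed on a box, with centres in $V\le(2\lceil h\rceil^{d+3}+1)^d$ cells. There is a proposal for $Y$ such that the density $w$ of the posterior with respect to it, taken to be infinite on the singular part, satisfies*

$$\Pr\{w(Y)>T\}\le e^{-6h}$$

*under the joint law of $(X,Y)$. A draw and its weight, up to a factor depending only on $X$, take at most $T$ operations. Here $T=e^{Kh}$ in general, and $T=\exp\{Kh^{1-c_0/2}\}$ under (A3).*

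PROOF. *Exceptional points.* Call a point of $X^z$ *stray* if it lies in a cell at distance more than $1$ from $z$. A stray point has $|t-v(t)|\ge R$. Call $z$ *crowded* if $X^z$ has more than $m=R^{6d+1}$ non-stray points. By (4), (A2) and (9),

$$E\exp\Big\{\frac12\sum_{\rm stray}|t-v(t)|\Big\}\le(1-be^{-R/2})^{-\kappa V}\le2,$$

$$E\exp\Big\{\frac\gamma2\sum_{\rm crowded}n_z\Big\}\le(1+2^\kappa e^{-\gamma m/2})^V\le2.$$

Together with (9), these show that, except with probability $e^{-7h}$,

$$\sum_{\rm stray}|t-v(t)|\le Kh,\qquad\sum_{\rm crowded}n_z\le Kh,\qquad|X|\le h^K.\tag{10}$$

On this event there are at most $Kh/R$ stray points and $Kh/m$ crowded cells. Also, the probability that there is any stray point or crowded cell is at most

$$V(\kappa be^{-R}+2^\kappa e^{-\gamma m})\le e^{-R/2}.\tag{11}$$

For a crowded cell let $o_z=Y_z$ and $\sigma_z=\emptyset$. For any other cell let $o_z$ be its set of stray points and $\sigma_z$ the set of its remaining points. This is a cell model. The proposal draws $o$, then $\sigma$, and finally the clusters of each uncrowded cell exactly, given its points. It aborts if a stage contradicts an earlier one or exceeds the counts allowed by (10). The last stage costs $Ve^{O(m+h/R)}$ operations and contributes nothing to $w$.

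*Drawing $o$ in general.* Let the *code* of $o$ list the stray points with their cells of origin, and the crowded cells. For each non-stray point within distance $1$ of a crowded cell, let it also say which crowded cell, if any, the point came from. Under (10) there are at most $Kh+5^dm\cdot Kh/m$ such points, so the code can be written as a canonical string of $Kh$ bits. Draw the string uniformly, and then draw the clusters of the crowded cells exactly. The cost and the density ratio are both at most $e^{Kh}$.

*Drawing $o$ under (A3).* Divide the cells into pixels of side $R^{-2}$. The code now lists:

- the stray points with their cells of origin, and the crowded cells;
- the pixel of the centre of each stray point that came from a crowded cell;
- for each crowded cell, the table counting its non-stray points by their own pixel and the pixel of their centre.

Each table has $3^dR^{6d}$ entries. Under (10) the code therefore takes at most $Kh(\log h)/R$ bits. Draw it as a uniform string of that length.

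Next allocate non-stray points to the pixels of the crowded cells, uniformly among the allocations with the given tables. In each such pixel, draw a partition and centres for all the points assigned to it from the urn of Blackwell and MacQueen (1973). This is the law proportional to $\prod_C(|C|-1)!\,\alpha(dv_C)$ on that pixel, and its normalizing constant depends only on the code.

By (3), the posterior of $o$ given the code has, with respect to this proposal, a density proportional to

$$Z\prod_{t\text{ from crowded cells}}k_B^*(t,v(t)).\tag{12}$$

Here $Z$ is the total weight of the ways of giving the other points to uncrowded cells, consistently with the code. Any two allocations are matched by a permutation of the non-stray points which preserves pixels and moves at most $Kh$ points. This permutation also matches the terms of the two values of $Z$.

By (A3), moving a non-stray point and its centre within their pixels changes $\log k_B^*$ by at most $K/R$. Moving the centre of a stray point within its pixel changes it by at most $K|t-v(t)|/R^2$. By (10), the quantity (12) thus varies by a factor of at most $e^{Kh/R}$, and the normalized density is at most $e^{Kh/R}$. Including the code, the density ratio for $o$ is at most $\exp\{Kh(\log h)/R\}$.

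*Drawing $\sigma$.* Put $\ell=R^{d+1}$. Define $Q_{z,U}$ by removing the cells of $U$ and their points, and taking the law of $X^z$ under the $(\ell,1)$-window posterior applied to the remaining points of $\bigcup\sigma_{z'}$. This is a rule of radius $\ell$, and it costs $e^{O(m\ell^d)}$ operations.

Outside the event in (11), all $o_z$ are empty and $\sigma_z=X^z$. Apply Lemma 5 to the model without the cells of $U$, and then apply (5). This gives

$$E\|P^+-Q_{z,U}\|\le7e^{-R/2}+\exp\{KR^d-c'R^{d+1}\}\le e^{-R/3}.$$

So (H) holds with $\delta=e^{-R/3}$. Take the least $M$ for which the order $s$ in Theorem 2 is at least $R$. Since $e^{4\delta V^2}\le2$, Markov's inequality bounds the density ratio for $\sigma$ by $e^{8h/R}$, except with probability $2e^{-8h}$.

The exact conditional laws required by Theorem 2 are found by enumeration. The weight of an admissible $\sigma_z$ is the mass of (3) for the points $\sigma_z\cup o_z$ with centres in $z$, and it costs $e^{O(m+h/R)}$ operations. All of $m,\ell,M,L$ are bounded by polynomials in $R$, so $mL^d\le KR^{D}$ for some $D=D(d)\ge d$. Set $c_0=1/(2D)$. This stage then costs $\exp\{K\sqrt h+Kh/R\}$ operations.

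Multiplying the two density ratios proves the bound on $w$. Each $Y$ can arise through only one code and one $\sigma$. Its unnormalized weight is therefore (3) divided by the product of the known densities of the stages. □

Resampling in proportion to the weights would have too large a bias here. An independence Metropolis chain is used instead. It starts from a dummy state of weight zero and accepts a proposal $y$ at state $x$ with probability $\min\{1,w(y)/w(x)\}$. Aborted proposals and proposals of weight zero are rejected. The next lemma is a truncated form of the bound of Mengersen and Tweedie (1996).

LEMMA 7. *Let $P$ be the target, $T\ge1$ and $\zeta=P(w>T)$. After $\lceil10hT\rceil$ steps the chain is within $(10h+2)\zeta+e^{-5h}$ of $P$.*

PROOF. Assume $\zeta\le1/2$, since the bound is otherwise trivial. A proposal has $w>T$ with probability at most $\zeta/T$. Except with probability $(10h+1)\zeta$, the chain thus agrees with the one that rejects all such proposals. The latter has stationary law $P'=P(\cdot|w\le T)$, and its transition kernel is bounded below by $P'/(2T)$. It ends within $e^{-5h}$ of $P'$, and $\|P-P'\|=\zeta$. □

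5.3 *The algorithm.* Order the at most $N$ cells that carry $\alpha$, and put $j=\lceil h\rceil$. For each cell $z$ in turn:

STEP 1: Form the $(j^{d+3},j)$-window model at $z$ from the remaining cells and the remaining points.

STEP 2: Run the chain of Lemma 7 in this window, with the proposal of Lemma 6.

STEP 3: Keep the clusters centred in $z$. Remove their points, and the cell $z$.

PROOF OF THEOREM 3. Given $X$ and the true clusters of the earlier cells, the law of $Y_z$ is its posterior in the model without those cells. By (A2), Lemma 5 applies with $\delta_0=Nab\,e^{-jR}\le e^{-6h}$. Its exponential term is at most $\exp\{Kj^{d+1}-c'j^{d+2}\}\le e^{-6h}$.

By Lemmas 6 and 7, Step 2 has expected error at most $2e^{-5h}$ when the data follow the window model. The actual window data are within $\delta_0$ of that law. Thus, when it is given the true earlier clusters, each round has expected error at most $e^{-4h}$.

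Couple the algorithm with a posterior draw, cell by cell, until they first differ. The total expected error is at most $Ne^{-4h}$. By (9), aborting when $|X|>K(N+h)$ adds at most $e^{-4h}$, and the sum is below $\varepsilon$. Each round costs at most $h^KT^2$ operations, which gives both bounds, with $c=c_0/2$. □

## 6. Posterior Analysis for the Semiparametric Random Field

6.1 *An unknown Euclidean parameter.* Let $\alpha$, $\beta$ and $k$ depend on $\theta$, which has a prior $\pi$ on a bounded set $\Theta\subset\mathbb R^p$. Let $P_\theta$ be the law of $X$, with likelihood $p_\theta(X)$, and put $p(X)=\int p_\theta(X)\pi(d\theta)$. A draw from $\pi$ now also counts as an operation, as does an evaluation of

$$E(\theta)=\exp\Big\{-\int\log(1+b_\theta(v))\alpha_\theta(dv)\Big\}.$$

THEOREM 4. *Suppose that (A1) and (A2) hold uniformly in $\theta$, and that $\|P_\theta-P_{\theta'}\|\le aN|\theta-\theta'|$. Then the posterior of $(\theta,Y)$ can be sampled with expected total variation error at most $\varepsilon$, under the marginal law of $X$, in $(N/\varepsilon)^K$ operations. Here $K$ depends only on $d,a,b$ and $\Theta$.*

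PROOF. Fix $\theta$ and a round of the algorithm. By (9) and (10), except with probability $e^{-4h}$, the window has at most $h^K$ points, at most $Kh$ of them lie within one cell of $z$, and $X^z$ contains at most $Kh/R$ others. So $X^z$ belongs to a list, determined by the data, of at most $e^{Kh}$ sets with at most $Kh$ points each.

Repeat Step 2 independently $e^{(K+8)h}$ times, and draw $X^z$ from the empirical law of the results, aborting outside the list. By the Cauchy–Schwarz inequality, the expected sampling error on the list is at most $e^{-4h}$.

Let $\xi$ collect the random inputs used to form these empirical laws in all rounds. Given $\xi$, the allocation $x=(X^z)_z$ has a probability $Q_{\theta,\xi}(x)$ which is known, being the product of the empirical frequencies. As in Theorem 3,

$$E\|P(\cdot|X,\theta)-Q_{\theta,\xi}\|\le3Ne^{-4h}\le e^{-2h}.\tag{13}$$

Let $D_z(X^z)$ be the mass of (3) for the points $X^z$ with centres in $z$. It costs $e^{Kh}$ operations. Hence one can compute

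$$\widehat p=\frac{E(\theta)\prod_zD_z(X^z)}{Q_{\theta,\xi}(x)}=p_\theta(X)\,\frac{P(x|X,\theta)}{Q_{\theta,\xi}(x)}.$$

Run the chain of Lemma 7 on $(\theta,\xi,x)$, proposing $\theta$ from $\pi$, a fresh $\xi$, and $x$ from $Q_{\theta,\xi}$. This is a pseudo-marginal chain in the sense of Andrieu and Roberts (2009). Its target is the posterior of $(\theta,x)$ with $\xi$ independent, and its normalized weight is $\widehat p/p(X)$. By (13), under the joint law the factor $P/Q_{\theta,\xi}$ exceeds $2$ with probability at most $2e^{-2h}$.

For the other factor, split $\Theta$ into $J\le e^{Kh}$ sets of diameter at most $e^{-3h}/a$. Let $\pi_i$ be their prior masses, and let $\bar p_i$ be the prior average of $p_\theta$ over set $i$. For $\theta$ in set $i$, the Lipschitz condition gives $P_\theta(p_\theta>2\bar p_i)\le2e^{-2h}$. Since $\pi_i\bar p_i\le p$, the joint expectation of $\bar p_i/p$, with $i$ the set containing $\theta$, is $\sum_i\int\pi_i\bar p_i^2/p\le J$.

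The weight therefore exceeds $T=4Je^{2h}$ with probability at most $5e^{-2h}$, and Lemma 7 gives expected error below $\varepsilon$. Finally, draw the clusters of each cell exactly given $(\theta,x)$. □

Consider now the example of section 1.1. Conditions (A1) and (A2) hold uniformly on compact parameter sets. For fixed $\theta$, absorb $\exp\{\eta^t\mathbf Z(t)\}$ into $\tau$. Then $\int_Bk(t,v)\tau(dt)$ has a bounded gradient, and (A3) follows from the form of the normal density.

For varying $\theta$, keep $\tau$ equal to Lebesgue measure on $W$. The derivative in $\theta$ of the log density of (2) is bounded by a constant times $\sum_{t\in C}(1+|t-v|^2)$, whose $\nu_\theta$-integral is $O(N)$. Since $\|P_\theta-P_{\theta'}\|\le\int|d\nu_\theta-d\nu_{\theta'}|$, the Lipschitz condition holds. This proves the claims made in section 1.1.

REMARK 2. Theorem 4 also gives a guarantee under a fixed true value $\theta_0$. Suppose that the ball of radius $r$ about $\theta_0$ has prior mass at least $c_1r^p$ for small $r$. Then the expected error under $P_{\theta_0}$ is at most $aNr+\varepsilon/(c_1r^p)$. This can be made smaller than any prescribed power of $1/N$ at polynomial cost.

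6.2 *Comparison with the iidWCR.* The iidWCR seats the points in a fixed order. Each point is seated according to its conditional law given itself, the earlier points and their partition. The resulting draws are then reweighted.

PROPOSITION 2. *Let $\alpha=\omega\,dv$ and $\tau=dt$ on a cube of volume $N$, and let $\beta$ be constant. Let $k(t,v)=k_0(t-v)$, with $k_0$ continuous, compactly supported and not identically zero. There is $c_2>0$ such that, with probability tending to one, the following holds for every seating order. Some set of partitions has posterior probability at least $1-e^{-c_2N}$, while an iidWCR draw falls in it with probability at most $e^{-c_2N}$.*

PROOF. Both laws factorize over groups of points separated by more than the diameter of the support of $k_0$. Consider an isolated triple away from the boundary, and put $I_e=\int k_0^e$. Take the posterior odds that the first two of its points to be seated share a cluster, and divide by the same odds under the iidWCR. As the diameter of the triple tends to zero, both odds have positive finite limits, and by (3) their ratio tends to

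$$\frac{\omega I_1+2I_3/I_2}{\omega I_1+2I_2/I_1}.$$

This exceeds one by the Cauchy–Schwarz inequality, since $k_0$ is not a multiple of an indicator. On every sufficiently small isolated triple, the Hellinger affinity of the two laws is thus bounded away from one.

As $X$ has a finite range of dependence, the number of such triples is at least a constant times $N$ with probability tending to one. The affinity of the full laws is then at most $e^{-c_2N}$. The set on which the posterior exceeds the proposal has the required properties. □

In these models, reweighting cannot approximate the posterior of the partition in total variation unless exponentially many iidWCR draws are made. They satisfy (A1) and (A2), so Theorem 3 samples the same posterior in polynomially many operations.
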